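# Counting the Solutions of a Multivariate Eigenvalue Problem: Block Patterns and Real Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The critical points of a quadratic form on a product of unit spheres in $\mathbb R^{n_1},\dots,\mathbb R^{n_m}$ solve a multivariate eigenvalue problem. Chu and Watterson stated that a generic symmetric matrix has $\prod 2n_i$ solutions. That number counts the complex solutions, and it does not cover the maximal correlation problem, where the diagonal blocks are identities. We prove two results. First, for any pattern of zero blocks that leaves no block row empty, a generic matrix has $2^m$ complex solutions for each lattice point of a box that satisfies Hall's matching condition. This gives the generic complex count for the maximal correlation problem. Second, for unrestricted symmetric matrices whose real solutions are nondegenerate, the possible numbers of real solutions are exactly $2^m\min n_i,\ 2^m\min n_i+4,\ \dots,\ \prod 2n_i$. Under the same nondegeneracy assumption, every connected pattern has the same minimum, and its maximum agrees with the complex count up to a factor depending only on $m$.

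## 1. Introduction.

Let $n_1,\dots,n_m$ be positive integers with sum $n$, and let $A=[A_{ij}]$ be a symmetric $n\times n$ matrix with blocks of size $n_i\times n_j$. The *multivariate eigenvalue problem* (MEP) asks for a vector $x=[x_1^T,\dots,x_m^T]^T$ and a matrix $\Lambda=\operatorname{diag}\{\lambda_1I_{n_1},\dots,\lambda_mI_{n_m}\}$ with

$$Ax=\Lambda x,\qquad x_i^Tx_i=1,\quad i=1,\dots,m. \tag{1}$$

We consider both real and complex solutions, and the transpose never involves conjugation. The vector $x$ determines $\Lambda$, and the solutions are the critical points of $x^TAx$ under the constraints in (1). A solution is *nondegenerate* if the form $A-\Lambda$ is nonsingular on the tangent space $x_1^\perp\oplus\dots\oplus x_m^\perp$. A property is *generic* in a linear space if it holds outside a proper algebraic subset.

Chu and Watterson [2, Theorem 3.8] stated that (1) has exactly $\prod_{i=1}^m 2n_i$ solutions for a generic symmetric $A$. Two questions remain after their work. The matrices that arise in statistics have $A_{ii}=I$ and often have zero blocks, so a theorem on generic symmetric matrices says nothing about them. Moreover, the count is formulated in [2] for real solutions, and in that form it is false. For $n_1=1$, $n_2=2$ and

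$$A=\begin{bmatrix}2&1&0\\1&2&0\\0&0&2\end{bmatrix}, \tag{2}$$

the objective is $4\pm2\cos\theta$ on two circles. There are four real solutions rather than eight. They are nondegenerate, so all nearby matrices have four as well.

Our first result is the complex count for structured matrices. A *pattern* is a graph $G$ on $\{1,\dots,m\}$, with loops allowed, in which every vertex lies on an edge. Let $\mathcal S_G$ be the space of complex symmetric matrices with $A_{ij}=0$ whenever $ij$ is not an edge. In particular, $A_{ii}=0$ when $i$ has no loop. This also covers prescribed scalar diagonal blocks, which merely shift the $\lambda_i$. For a set $J$ of vertices, let $\Gamma(J)$ be the set of $j$ such that $ij$ is an edge for some $i\in J$. Consider the condition

$$\sum_{i\in J}k_i\le\sum_{j\in\Gamma(J)}k_j\qquad\text{for all }J\subseteq\{1,\dots,m\}, \tag{3}$$

and put

$$K_G:=\{k\in\mathbb Z^m:\ 0\le k_i<n_i\text{ for all }i,\text{ and (3) holds}\},\qquad N_G:=2^m|K_G|. \tag{4}$$

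Theorem 3.5 shows that a generic $A\in\mathcal S_G$ has exactly $N_G$ complex solutions. If every vertex has a loop, then (3) is automatic and $N_G$ is the number of Chu and Watterson. For the maximal correlation problem, (3) becomes the polygon inequality $2\max_i k_i\le\sum_i k_i$.

Our second result concerns real matrices whose real solutions are all nondegenerate. Write

$$p:=\min\{n_1,\dots,n_m\}.$$

Theorem 4.4 shows that, when no pattern is imposed, the numbers of real solutions that occur are precisely

$$2^mp,\quad 2^mp+4,\quad 2^mp+8,\quad\dots,\quad\prod_{i=1}^m2n_i. \tag{5}$$

Each occurs on an open set of positive definite matrices. For a connected pattern, Theorem 4.6 shows that the least number is still $2^mp$ and that the greatest lies between $c_mN_G$ and $N_G$, where $c_m>0$ depends only on $m$.

Later work on the (MEP) has concentrated on finding the global maximum; see [17, 18]. Critical points have been counted for generic polynomial programs by Nie and Ranestad [14]. Lindberg, Monin and Rose [12] express such counts for sparse programs through mixed volumes and toric intersection numbers. Explicit counts are known for two-set canonical correlation analysis [6] and for singular vector tuples of tensors [5], and a graph-dependent count is known for the Kuramoto equations [1].

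The closest result that we know for general patterns concerns the case in which all $n_i=2$. The spheres are then circles, and Kouchnirenko's theorem [11] reduces the complex count to the volume of a polytope. For bipartite graphs, Ohsugi and Tsuchiya [15] express that volume in terms of matchings. To our knowledge, formula (4) for arbitrary block sizes and the list (5) are new. Our proofs borrow the idea of nondegeneracy at infinity from [11], a cohomology computation of Davis [3], and the secular equation of Forsythe and Golub [4].

Section 2 explains how patterns arise in statistics. Section 3 proves the complex count by lowering the dimension of one sphere at a time. Section 4 treats real solutions, and section 5 records what is left open.

## 2. Statistical Background.

Suppose that $n$ random variables are divided into $m\ge2$ groups and have a positive definite covariance matrix $\Delta=[\Delta_{ij}]$. Horst's maximal correlation problem [9], called SUMCOR in [10], seeks one linear combination from each group so that the sum of the pairwise correlations is largest. That is, one maximizes $b^T\Delta b$ subject to $b_i^T\Delta_{ii}b_i=1$. Factor $\Delta_{ii}=T_i^TT_i$ and set

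$$T:=\operatorname{diag}\{T_1,\dots,T_m\},\qquad x:=Tb,\qquad A:=T^{-T}\Delta T^{-1}. \tag{6}$$

The stationarity conditions become (1).

Whatever the data are, (6) gives $A_{ii}=I$. Hence $A-I\in\mathcal S_G$, where $G$ is the complete graph without loops. We call this the *correlation pattern*. Other patterns appear when the objective includes only the correlations between selected pairs of groups, as in [16].

Positive definiteness places no restriction on the counts. For real symmetric $B$ and small $\varepsilon>0$, the matrix $I+\varepsilon B$ is positive definite. It has the same solution vectors as $B$, and the same ones are nondegenerate. Thus every count attained by a real matrix with the correlation pattern is attained by an actual maximal correlation problem.

## 3. Dimension Reduction and Complex Cardinality.

Our plan is to let the objective be independent of one coordinate of a sphere. The critical points then split into those on the equator and those of a problem in which this sphere is replaced by a vector space. The main task is to show that no critical point is lost at infinity under this specialization. To iterate the argument, we must allow unconstrained blocks and linear terms.

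Fix a pattern $G$, and write $Q_q:=\{z\in\mathbb C^q:z^Tz=1\}$. Let

$$X=X_1\times\dots\times X_m,$$

where each factor is either *constrained*, $X_i=Q_{q_i}$ with $q_i\ge1$, or *free*, $X_i=\mathbb C^{q_i}$ with $q_i\ge0$. Then $X$ is smooth and of pure dimension. Let $V(X)$ be the space of polynomials

$$f(x)=x^TAx+b^Tx,$$

where $A$ has pattern $G$ and block sizes $q_i$, and $b$ is arbitrary. On a manifold of dimension zero, every point counts as a nondegenerate critical point.

**LEMMA 3.1.** *Let $W\subseteq V(X)$ be a linear subspace whose differentials span the cotangent space at every point of $X$. Then a generic $f\in W$ has finitely many critical points on $X$, all nondegenerate, and their number does not depend on $f$. If $Z\subset X$ is a fixed closed subvariety of smaller dimension, a generic $f$ has none of these critical points in $Z$.*

*Proof.* The set $\mathcal I=\{(f,x)\in W\times X:d(f|_X)(x)=0\}$ is a vector bundle over $X$ of rank $\dim W-\dim X$. It is therefore smooth and of pure dimension $\dim W$. By generic smoothness [8, III.10.7], the projection $\mathcal I\to W$ is a finite unramified covering, possibly empty, over a nonempty Zariski open set. The kernel of its differential at $(f,x)$ is the kernel of the Hessian of $f|_X$ at $x$. This proves the first assertion. The part of $\mathcal I$ over $Z$ has dimension less than $\dim W$, which proves the second. $\square$

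Because of the linear terms, Lemma 3.1 applies to $W=V(X)$. Denote the resulting number by $\nu(X)$. We next show that two specializations preserve this number.

**LEMMA 3.2.** *Assume one of the following.*

*(a) $X_1=Q_{q_1}$ with $q_1\ge2$, and $W$ consists of the polynomials in $V(X)$ that do not involve the last coordinate of $x_1$.*

*(b) All factors are constrained, and $W$ consists of the polynomials in $V(X)$ with $b=0$.*

*Then a generic $f\in W$ has a neighborhood in $V(X)$ on which the critical points are uniformly bounded. If, in addition, all critical points of such an $f$ on $X$ are nondegenerate, their number is $\nu(X)$.*

*Proof.* Let $a$ be a nonzero vector of $m$ nonnegative integers. Give the coordinates of $x_i$ the weight $a_i$, and write $t\cdot x:=(t^{a_1}x_1,\dots,t^{a_m}x_m)$. Put

$$\mu:=\max\bigl(\{a_i:1\le i\le m\}\cup\{a_i+a_j:ij\text{ an edge}\}\bigr)>0.$$

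Every monomial of $V(X)$ has weight at most $\mu$. Let $f^a$ be the part of $f$ of weight $\mu$. Define $X^a=\prod X_i^a$ by

$$X_i^a:=\begin{cases}X_i&\text{if }a_i=0,\\ \{u\in\mathbb C^{q_i}\setminus\{0\}:u^Tu=0\}&\text{if }a_i>0\text{ and }X_i\text{ is constrained},\\ \mathbb C^{q_i}\setminus\{0\}&\text{if }a_i>0\text{ and }X_i\text{ is free}.\end{cases}$$

This variety is smooth, possibly empty, and invariant under $u\mapsto t\cdot u$ for $t\neq0$. For every constrained block we have $u_i\ne0$, and the tangent space of $X_i^a$ is $u_i^\perp$.

We first claim that for each $u\in X^a$ some $f\in W$ has $f^a(u)\ne0$. Consider case (a). A nonzero vector with $u_j^Tu_j=0$ has at least two nonzero coordinates. Hence every block $u_j$ with $a_j>0$ has a nonzero coordinate that the polynomials in $W$ may involve. If $\mu=a_j$ for some $j$, take this coordinate as $f$. Otherwise $\mu=a_i+a_j$ for an edge $ij$ with $a_i,a_j>0$, and we take the product of two such coordinates. In case (b), $\mu=a_i+a_j$ for some edge $ij$, because every vertex lies on an edge. Since $u_i$ and $u_j$ are nonzero, a product of two coordinates again works. The claim follows.

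Consequently $\{(f,u)\in W\times X^a:f^a(u)=0\}$ is a vector bundle over $X^a$. If $u$ is a critical point of $f^a|_{X^a}$ with value zero, the projection of this bundle to $W$ is not a submersion at $(f,u)$. By generic smoothness, a generic $f$ has no such $u$. On the other hand, differentiating $f^a(t\cdot u)=t^\mu f^a(u)$ at $t=1$ shows that every critical point of $f^a|_{X^a}$ has value zero. As $a$ varies, only finitely many varieties $X^a$ and sets of monomials of weight $\mu$ occur. Therefore a generic $f\in W$ satisfies

$$f^a\text{ has no critical point on }X^a,\quad\text{for every }a. \tag{7}$$

Fix such an $f$, and suppose that the boundedness assertion fails. Consider the variety of pairs $(g,x)\in V(X)\times X$ with $x$ critical for $g$. Its closure in $V(X)\times\mathbb P^{q_1+\dots+q_m}$ contains a point at infinity over $f$. Choose an irreducible algebraic curve in the closure that passes through this point and does not lie at infinity, and parametrize a branch. We obtain a holomorphic family $g_t\in V(X)$ with $g_0=f$, and critical points $x(t)$ of $g_t$ for small $t\ne0$, where $x(t)$ is meromorphic with a pole at $0$.

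Let $a_i$ be the order of the pole of $x_i(t)$, with $a_i=0$ if there is none. Then $u(t):=t\cdot x(t)$ has a limit $u$, and $u_i\ne0$ whenever $a_i>0$. For a constrained block, $u_i(t)^Tu_i(t)=t^{2a_i}$. Thus $u\in X^a$.

The polynomials $h_t(v):=t^\mu g_t(t^{-1}\cdot v)$ converge coefficientwise to $f^a$, and their block gradients satisfy

$$\nabla_ih_t(u(t))=t^{\mu-a_i}\,\nabla_ig_t(x(t)).$$

This vector is zero for a free block and is a multiple of $u_i(t)$ for a constrained block. Both properties pass to the limit, since $u_i\ne0$ in the constrained case. Hence $u$ is a critical point of $f^a$ on $X^a$, contrary to (7).

Finally, suppose that the critical points of $f$ are nondegenerate. By the implicit function theorem, each continues to exactly one critical point of every nearby $g\in V(X)$. By boundedness and compactness, a sufficiently close $g$ has no others. Taking $g$ generic shows that the number is $\nu(X)$. $\square$

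We can now carry out the reduction. It is stated for the first factor but applies to any factor.

**LEMMA 3.3.** *For $Y=X_2\times\dots\times X_m$ and $q\ge1$,*

$$\nu(Q_q\times Y)=2\sum_{k=0}^{q-1}\nu(\mathbb C^k\times Y). \tag{8}$$

*Proof.* If $q=1$, each of the substitutions $x_1=\pm1$ maps $V(Q_1\times Y)$ linearly onto $V(\mathbb C^0\times Y)$, once constants are discarded. This gives (8).

Let $q\ge2$, and write $x_1=(z,w)$ with $z\in\mathbb C^{q-1}$. The space $W$ of Lemma 3.2(a) equals both $V(\mathbb C^{q-1}\times Y)$ and $V(Z)$, where $Z:=Q_{q-1}\times Y$. Take $f\in W$ generic. By Lemma 3.1, it has $\nu(Z)$ critical points as a function on $Z$ and $\nu(\mathbb C^{q-1}\times Y)$ as a function on $\mathbb C^{q-1}\times Y$. All are nondegenerate, and none of the latter lies in $Z$.

The part of $Q_q\times Y$ where $w\ne0$ is an unramified double cover of $(\mathbb C^{q-1}\times Y)\setminus Z$. It therefore contains exactly $2\nu(\mathbb C^{q-1}\times Y)$ critical points of $f$, all nondegenerate.

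Near $w=0$, write $z=\sqrt{1-w^2}\,\zeta$ with $\zeta\in Q_{q-1}$. Then

$$f(z,y)=f(\zeta,y)-\tfrac12w^2\,\zeta^T\nabla_zf(\zeta,y)+O(w^4).$$

So the critical points with $w=0$ are those of $f|_Z$. At such a point $\nabla_zf=\kappa\zeta$ for a scalar $\kappa$, and the Hessian is the direct sum of the Hessian of $f|_Z$ and the $1\times1$ block $-\kappa$. If $\kappa$ were zero, the point would be critical on $\mathbb C^{q-1}\times Y$ and would lie in $Z$, which has been excluded. These points are thus nondegenerate too.

Lemma 3.2 now gives

$$\nu(Q_q\times Y)=\nu(Q_{q-1}\times Y)+2\nu(\mathbb C^{q-1}\times Y),$$

and (8) follows by induction. $\square$

When all factors are free, only a linear system remains.

**LEMMA 3.4.** *The number $\nu(\mathbb C^{k_1}\times\dots\times\mathbb C^{k_m})$ is $1$ if $k$ satisfies (3), and is $0$ otherwise.*

*Proof.* The case $k=0$ is clear. Otherwise the critical points solve $2Ax=-b$, and the Hessian is $2A$. If (3) fails for $J$, the rows in the blocks of $J$ outnumber the columns in which they can be nonzero. Every $A$ is then singular, and Lemma 3.1 forces $\nu=0$.

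Suppose that (3) holds. A set of rows that meets exactly the blocks in $J$ has at most $\sum_{i\in J}k_i$ elements, and the pattern allows it $\sum_{j\in\Gamma(J)}k_j$ columns. By Hall's marriage theorem [7], there is a permutation $\pi$ such that every position $(r,\pi(r))$ is allowed.

Regard the allowed entries $a_{rs}=a_{sr}$ as indeterminates. The permutations that contribute the monomial $\prod_ra_{r,\pi(r)}$ to $\det A$ are those obtained by reversing some cycles of $\pi$. They all have the same sign, so the monomial does not cancel. A generic $A$ is therefore invertible, and $\nu=1$. $\square$

These lemmas yield the first main result.

**THEOREM 3.5.** *Let $G$ be a pattern. For a generic $A\in\mathcal S_G$, the (MEP) has exactly $N_G=2^m|K_G|$ complex solutions, and all are nondegenerate. For every $A\in\mathcal S_G$, it has at most $N_G$ isolated complex solutions.*

*Proof.* Let $X=Q_{n_1}\times\dots\times Q_{n_m}$. Applying Lemma 3.3 to each factor and then Lemma 3.4 gives

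$$\nu(X)=2^m\sum_{0\le k_i<n_i}\nu(\mathbb C^{k_1}\times\dots\times\mathbb C^{k_m})=N_G.$$

It remains to remove the linear terms. Let $W$ be as in Lemma 3.2(b). Given $x\in X$, an index $i$ and $v\in x_i^\perp$, choose an edge $ij$. The polynomial $\xi\mapsto(v^T\xi_i)(x_j^T\xi_j)$ belongs to $W$, and its differential at $x$ is $\eta\mapsto v^T\eta_i$. Since $x_i^Tx_i=1$, the standard bilinear form is nondegenerate on $x_i^\perp$. These differentials therefore span the cotangent space. By Lemma 3.1, the critical points of a generic $f\in W$ are nondegenerate, and by Lemma 3.2 there are $\nu(X)$ of them.

For the last assertion, note that (1) is a square holomorphic system. Every neighborhood of an isolated solution contains a solution of each sufficiently small perturbation of the system. Perturbing $A$ to a generic element of $\mathcal S_G$ gives the bound. $\square$

**COROLLARY 3.6.** *Let $m\ge2$. For $A_{ii}=I$ and generic off-diagonal blocks, the number of complex solutions is*

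$$2^m\,\#\Bigl\{k\in\mathbb Z^m:\ 0\le k_i<n_i,\ \ k_i\le\sum_{j\ne i}k_j\ \text{ for all }i\Bigr\}. \tag{9}$$

*If all $n_i$ equal $q$, this number is*

$$2^m\left[q^m-m\binom{q+m-2}{m}\right]. \tag{10}$$

*Proof.* For the correlation pattern, $\Gamma(J)$ contains every vertex as soon as $|J|\ge2$. Only singletons matter in (3), which gives (9).

At most one of the inequalities $k_i\le\sum_{j\ne i}k_j$ can fail. When all $n_i=q$, the vectors that violate the first one correspond to the $m$-tuples

$$\Bigl(k_1-1-\sum_{j\ge2}k_j,\ k_2,\ \dots,\ k_m\Bigr)$$

of nonnegative integers with sum at most $q-2$. There are $\binom{q+m-2}{m}$ of these. $\square$

For $m=2$, formula (9) gives $4\min\{n_1,n_2\}$, in agreement with the singular value decomposition. For three groups of size $q$, formula (10) gives $4q(q^2+1)$, whereas an unrestricted generic matrix has $8q^3$ complex solutions.

## 4. Weak Coupling and Real Cardinality.

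Let $S_i$ be the unit sphere in $\mathbb R^{n_i}$. Call a real symmetric matrix $A$ *regular* if all its real solutions are nondegenerate, that is, if $x^TAx$ is a Morse function on $S_1\times\dots\times S_m$. Denote the number of its real solutions by $\rho(A)$.

By compactness and the implicit function theorem, the regular matrices form an open set on which $\rho$ is locally constant. By Theorem 3.5, a generic real matrix in $\mathcal S_G$ is regular. A nondegenerate real solution is isolated among the complex solutions, so

$$\rho(A)\le N_G\qquad\text{for every regular }A\in\mathcal S_G. \tag{11}$$

A lower bound comes from the symmetry $x\mapsto-x$. The cohomology computation in the next proof is that of Davis [3, Theorem 2.1].

**LEMMA 4.1.** *Every regular $A$ satisfies $\rho(A)\ge2^mp$ and $\rho(A)\equiv2^mp\pmod4$.*

*Proof.* Assume $n_1=p$, and let $Y_j$ be the quotient of $S_1\times\dots\times S_j$ by the simultaneous change of sign. The mod 2 Betti numbers of $Y_1=\mathbb{RP}^{p-1}$ sum to $p$.

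For $j\ge2$, the map $Y_j\to Y_{j-1}$ is the sphere bundle of a vector bundle of rank $n_j$. It has the section given by $x_j=(x_1,0)$. Hence the Gysin sequence splits, and the sum of the Betti numbers doubles. This includes $n_j=1$, where the bundle is a trivial double cover. The sum for $Y_m$ is thus $2^{m-1}p$.

The function $x^TAx$ descends to a Morse function on $Y_m$ with $\rho(A)/2$ critical points. By the Morse inequalities and the Euler characteristic identity [13, §5], this number is at least $2^{m-1}p$ and has the same parity. $\square$

To construct examples, we add one sphere at a time with a small coupling.

**LEMMA 4.2.** *Let $M$ and $S$ be closed manifolds, let $h$ be a Morse function on $M$, and let $g$ be smooth on $M\times S$. Suppose that, for every critical point $y$ of $h$, the function $g(y,\cdot)$ is Morse with $N_y$ critical points. Then, for small $\varepsilon>0$, the function $h+\varepsilon g$ is Morse with exactly $\sum_yN_y$ critical points.*

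*Proof.* For $\varepsilon\neq0$, the critical points $(y,z)$ are the zeros of the section $(dh+\varepsilon d_yg,\ d_zg)$ of the cotangent bundle. They are nondegenerate exactly when the derivative of this section is invertible. At $\varepsilon=0$ the section has $\sum_yN_y$ zeros. At each of them its derivative is block triangular, with the Hessians of $h$ and $g(y,\cdot)$ on the diagonal. The implicit function theorem and compactness complete the proof. $\square$

On the new sphere we use the classical analysis of [4]. Let $D=\operatorname{diag}\{d_1,\dots,d_q\}$, where $d_1<\dots<d_q$ and $q\ge2$. For $\beta\in\mathbb R^q$ with no zero entry, put

$$\varphi_\beta(\theta):=\sum_{r=1}^q\frac{\beta_r^2}{(\theta-d_r)^2},\qquad \tau_s(\beta):=\min_{d_s<\theta<d_{s+1}}\varphi_\beta(\theta),\quad 1\le s<q.$$

**LEMMA 4.3.** *Let $t>0$ satisfy $t^2\tau_s(\beta)\ne1$ for all $s$. Then $z^TDz+2t\beta^Tz$ is a Morse function on the unit sphere, with*

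$$2+2\,\#\{s:t^2\tau_s(\beta)<1\}$$

*critical points.*

*Proof.* A critical point satisfies $(\theta I-D)z=t\beta$, and $\theta\ne d_r$ because $\beta_r\ne0$. Critical points therefore correspond to roots of $t^2\varphi_\beta(\theta)=1$. The form $D-\theta I$ is nonsingular on $z^\perp$ exactly when $z^T(\theta I-D)^{-1}z\ne0$, that is, when $\varphi_\beta'(\theta)\ne0$.

There is one simple root in each of $(-\infty,d_1)$ and $(d_q,\infty)$. On $(d_s,d_{s+1})$, the function $\varphi_\beta$ has positive second derivative and tends to infinity at both ends. This interval contains two simple roots if $t^2\tau_s<1$, and none if $t^2\tau_s>1$. $\square$

We can now determine all the real counts for unrestricted matrices.

**THEOREM 4.4.** *An integer $N$ equals $\rho(A)$ for some regular matrix $A$ if and only if*

$$2^mp\le N\le\prod_{i=1}^m2n_i\qquad\text{and}\qquad N\equiv2^mp\pmod 4. \tag{12}$$

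*Each such value is attained on a nonempty open set of symmetric positive definite matrices.*

*Proof.* Necessity follows from Lemma 4.1 and from (11) for the complete graph with all loops. For sufficiency it is enough to find one regular matrix for each $N$. Adding a large multiple of $I$ makes it positive definite, and $\rho$ is locally constant.

Order the blocks so that $n_1\le\dots\le n_m$, and use induction on $m$. For $m=1$, take a matrix with distinct eigenvalues. If $n_m=1$, every matrix has $2^m$ solutions, and this is the only value in (12). So assume $m\ge2$ and $q:=n_m\ge2$.

Let $h$ be a quadratic form that is Morse on $S_1\times\dots\times S_{m-1}$, with the $N'$ critical points $\pm y^{(1)},\dots,\pm y^{(N'/2)}$. The vectors $y^{(l)}$ have the same length, so any two of them are linearly independent. Let $\Omega$ be the nonempty open set of $q\times(n-q)$ matrices $C$ such that no $Cy^{(l)}$ has a zero entry. We claim that, for some $C\in\Omega$, the positive numbers

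$$\tau_s(Cy^{(l)}),\qquad 1\le s<q,\quad 1\le l\le N'/2, \tag{13}$$

are pairwise distinct.

Since $\varphi_\beta''>0$, both $\tau_s$ and the point $\theta_s$ where it is attained are smooth in $\beta$. The condition that two given numbers in (13) differ is thus open, and it suffices to show that it is dense in $\Omega$. If their indices $l$ and $l'$ differ, a small change of $C$ multiplies $Cy^{(l)}$ by $1+\delta$ and fixes $Cy^{(l')}$. This multiplies one number by $(1+\delta)^2$ and fixes the other. If $l=l'$ and $s\ne s'$, we use

$$\frac{\partial\tau_s}{\partial\beta_1}=\frac{2\beta_1}{(\theta_s-d_1)^2}.$$

The points $\theta_s$ and $\theta_{s'}$ are distinct and exceed $d_1$. Hence a small change in the first entry of $Cy^{(l)}$ separates the two numbers. The claim follows.

Apply Lemmas 4.2 and 4.3 to $g(y,z)=z^TDz+2t\,z^TCy$. For all but finitely many $t>0$, we obtain a regular matrix with

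$$2N'+4\,\#\{(s,l):t^2\tau_s(Cy^{(l)})<1\}$$

real solutions. As $t$ varies, the distinctness of (13) yields every value in

$$2N',\ 2N'+4,\ \dots,\ 2qN'. \tag{14}$$

By induction, $N'$ can be any of the even numbers $2^{m-1}p,\ 2^{m-1}p+4,\ \dots,\ \prod_{i<m}2n_i$. Since $q\ge2$ and $N'\ge2$, we have $2(N'+4)\le2qN'+4$. Consecutive progressions (14) therefore leave no multiple of four uncovered, and their union is (12). $\square$

In particular, the generic real count is constant only if $m=1$ or all $n_i=1$. The homotopy argument in [2] requires the Jacobian with respect to $(x,\Lambda)$ to stay invertible along a real path of matrices. This can fail, because real solutions can meet and leave the real domain. The convergence proof for Horst's algorithm in [2] uses the count only through its finiteness and is not affected.

We turn to patterns. The following lemma extends an example from some of the blocks to all of them.

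**LEMMA 4.5.** *Let $G$ be a connected pattern and $U$ a nonempty set of vertices. Suppose that a real quadratic form in the blocks $x_i$, $i\in U$, uses only edges of $G$ and is Morse on $\prod_{i\in U}S_i$ with $N$ critical points. Then some regular $A\in\mathcal S_G$ has $\rho(A)=2^{m-|U|}N$.*

*Proof.* If $U$ is not the whole vertex set, choose an edge $ij$ with $i\in U$ and $j\notin U$. Choose $c$ so that $c^Ty_i\ne0$ at every critical point $y$. For $z\in S_j$, let $g(y,z)=(c^Ty_i)z_1$. A nonzero linear function on a sphere has two critical points, both nondegenerate. By Lemma 4.2, we can add $j$ to $U$ and double $N$. Repeat this step until all vertices are included. $\square$

**THEOREM 4.6.** *For each $m$ there is a constant $c_m>0$ such that, for every connected pattern $G$ and all block sizes,*

$$\min\rho(A)=2^mp,\qquad c_mN_G\le\max\rho(A)\le N_G,$$

*where $A$ ranges over the regular matrices in $\mathcal S_G$.*

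*Proof.* The case $m=1$ is the symmetric eigenvalue problem, so let $m\ge2$. In view of Lemma 4.1 and (11), we need one example with few solutions and one with many.

*An example with few solutions.* Relabel so that $n_1=p$ and $12$ is an edge. Consider the form $2\sum_{s=1}^p\sigma_sx_{1s}x_{2s}$ with distinct positive $\sigma_s$. Its critical points on $S_1\times S_2$ are the $4p$ pairs $(\pm e_s,\pm e_s)$ of signed coordinate vectors, with $\lambda_1=\lambda_2=\lambda=\pm\sigma_s$. On the tangent space, $A-\Lambda$ splits into $2\times2$ blocks with determinants $\sigma_s^2-\sigma_r^2$, $r\ne s$, and $1\times1$ blocks $-\lambda$. The form is therefore Morse, and Lemma 4.5 gives $\rho(A)=2^mp$.

*An estimate for $N_G$.* For an edge $e=ij$, let $v_e\in\{0,1\}^m$ be the indicator vector of the set $\{i,j\}$, and put $w_e:=\min\{n_i,n_j\}$. Call a set $F$ of edges *independent* if the vectors $v_e$, $e\in F$, are linearly independent. Such a set has at most $m$ elements. Define

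$$\omega:=\max_{F\text{ independent}}\ \prod_{e\in F}w_e.$$

Let $k\in K_G$. The permutation in the proof of Lemma 3.4 sends some number $r_{ij}$ of indices from block $i$ to block $j$. The matrix $[r_{ij}]$ is supported on edges, and its row sums and column sums both equal $k$. Hence $k=\sum_e\gamma_ev_e$, where $\gamma_{ij}=(r_{ij}+r_{ji})/2\ge0$.

By Carathéodory's theorem for cones, $k$ also has a nonnegative representation supported on an independent set $F$. Its coefficients satisfy $\gamma_e<w_e$, since $k_i<n_i$. By Cramer's rule, they have a common denominator that depends only on $F$ and is at most $m!$. Each $F$ thus accounts for at most $(m!)^m\omega$ vectors $k$. There are at most $2^{m^2}$ sets $F$, so

$$N_G\le2^{m+m^2}(m!)^m\,\omega. \tag{15}$$

*An example with many solutions.* Take an independent set that attains $\omega$, delete its edges with $w_e<m$, and call the result $F$. For $e\in F$, let $\alpha_e:=\lfloor w_e/m\rfloor$. Then

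$$\prod_{e\in F}\alpha_e\ge(2m)^{-m}\omega,\qquad \sum_{e\in F,\ e\ni i}\alpha_e\le n_i\quad\text{for all }i. \tag{16}$$

By (15) and (16), it suffices to find a regular $A\in\mathcal S_G$ with $\rho(A)\ge\prod_{e\in F}\alpha_e$. This is trivial if $F$ is empty. Otherwise let $U$ be the set of ends of edges in $F$. For $i\in U$, let $\ell_i$ be the number of edges of $F$ at $i$, with a loop counted once.

Consider first a smaller problem in which block $i\in U$ has one coordinate $\xi_{ie}$ for each edge $e\in F$ at $i$. Its quadratic form is

$$\sum_{e=ij\in F,\ i\ne j}2\sigma_e\,\xi_{ie}\xi_{je}+\sum_{e=ii\in F}\sigma_e\,\xi_{ie}^2. \tag{17}$$

For the weights $\sigma_{ij}^0=\sqrt{\ell_i\ell_j}$, a solution is given by $\xi_{ie}=\ell_i^{-1/2}$ and $\lambda_i=\ell_i$. At this solution,

$$\eta^T(A-\Lambda)\eta=-\sum_{e=ij\in F,\ i\ne j}\bigl(\sqrt{\ell_i}\,\eta_{ie}-\sqrt{\ell_j}\,\eta_{je}\bigr)^2.$$

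If this vanishes, there are numbers $\gamma_e$ with $\eta_{ie}=\gamma_e/\sqrt{\ell_i}$ for every incident pair. If $\eta$ is also tangent to the spheres, then $\sum_e\gamma_ev_e=0$, and independence gives $\eta=0$. The solution is thus nondegenerate.

It follows that, for all $\sigma$ near $\sigma^0$, the form (17) has a nondegenerate solution with all $\xi_{ie}$ and $\lambda_i$ positive. Its equations give $\lambda_i\lambda_j=\sigma_e^2$ for an edge $e=ij$ with $i\ne j$, and $\lambda_i=\sigma_e$ for a loop $e=ii$.

Return to the original block sizes. By (16), we can reserve distinct coordinates $\xi_{ies}$, $1\le s\le\alpha_e$, in block $i$ for the edges $e\in F$ at $i$. For each $e$, choose distinct positive numbers $\sigma_{e1},\dots,\sigma_{e\alpha_e}$ close to $\sigma_e^0$. Replace the term of $e$ in (17) by the sum of its $\alpha_e$ copies, where copy $s$ has weight $\sigma_{es}$ and uses the coordinates with last index $s$.

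Select one copy $s(e)$ for each edge. The corresponding solution of (17), extended by zeros, solves the enlarged problem. Different selections give solutions with different supports. The tangent space is the direct sum of the tangent space of the smaller problem and the span of the other coordinates, and $A-\Lambda$ does not couple these two parts. On the second part it splits into the following blocks:

- a $2\times2$ block with determinant $\sigma_{e,s(e)}^2-\sigma_{es}^2$ for each unselected copy of an edge that is not a loop;
- the entry $\sigma_{es}-\sigma_{e,s(e)}$ for each unselected copy of a loop;
- the entry $-\lambda_i$ for each unreserved coordinate of block $i$.

All these blocks are nonsingular, so we have $\prod_e\alpha_e$ nondegenerate real solutions. They survive small perturbations. By Theorem 3.5, applied to the pattern induced on $U$, an arbitrarily small real perturbation within that pattern makes the form Morse. Lemma 4.5 then supplies the required $A$. $\square$

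As an illustration, take the maximal correlation problem with a fixed number $m\ge3$ of groups, each of size $q$. The complex count (10) is asymptotic to $2^m\bigl(1-1/(m-1)!\bigr)q^m$ as $q\to\infty$. By Theorem 4.6 and section 2, one open set of covariance matrices has only $2^mq$ real stationary points, while another has a number of order $q^m$.

## 5. Conclusion and Future Research.

The product $\prod 2n_i$ is the case of (4) in which every lattice point of the box is counted. Theorem 3.5 gives the generic complex count for every pattern, including that of the maximal correlation problem. Theorem 4.4 gives all real counts for regular matrices when no pattern is imposed.

For a connected pattern we have found the exact minimum of the real count, but the maximum only up to the constant $c_m$, which we have not tried to optimize. We do not know for which patterns all $N_G$ solutions can be real. For the maximal correlation problem with three groups of size two, the real count of a regular matrix is a multiple of four between $16$ and $40$. The value $16$ occurs, and we leave open whether $40$ does. It would also be useful to turn the reduction in Lemma 3.3 into a continuation method, since it ends in one linear system for each lattice point of $K_G$ and each choice of signs.
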